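# When is uniform convergence too conservative? A dichotomy for data-based optimization with local costs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the minimization of an expected cost from $N$ sampled scenarios. The $d$ decision variables take finitely many levels. Each scenario is a nonnegative combination, with bounded weight on every variable, of terms from a fixed finite library that can express all one-variable costs. For every such library we determine the minimax expected excess cost, up to factors depending only on the library. If no ordering of the levels makes the library submodular, then no method improves on the uniform convergence of empirical means. If some ordering does, then the optimal excess cost per variable is of order $N^{-1/2}$ in every dimension, although uniform convergence can require more scenarios than any power of $\log d$. The optimal rate is then attained by adding one random price to the sample program, a device that works for all Lipschitz submodular costs on compact sublattices of $\mathbb R^d$. Without the price, and at a fixed accuracy per variable, order $\log d$ scenarios suffice for a submodular library. Order $d^{4/5}$ suffice for arbitrary submodular costs with finitely many levels and bounded differences.

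## I. INTRODUCTION

Large electricity consumers reserve capacity before their demand is known. Manganini, Falsone, Siroky and Prandini [1] choose yearly and monthly reservations by minimizing the empirical mean of the cost, a method known as sample average approximation (SAA). They size the sample through uniform convergence theory [2], exploiting the fact that each cost term involves few variables. Their bound calls for $7.3\cdot10^7$ scenarios, more than they could process, and they conclude by asking for alternatives.

Better constants help in any one instance. The structural question is whether uniform convergence is inherently wasteful for costs made of local terms, and what should replace it when it is. This matters most when there are many variables and the groups that interact change between scenarios, as with sites that share a supply or peak together.

The general bound for discrete SAA is linear in the dimension [3]. For Lipschitz convex costs on a Euclidean ball, SAA and uniform convergence need linearly many scenarios, whereas other methods are dimension-free [4], [5], [6]. Cheng, Zheng, Molinaro and Basu [7] recently compared uniform convergence, SAA and arbitrary rules for integer programs, and found that they coincide for unstructured Lipschitz costs. For submodular costs, dimension-free rates per variable follow from subgradient methods on a convex extension [8], [9]. Briët, Dvir and Gopi [10] related uniform convergence for low-degree polynomials to locally decodable codes. Each of these results concerns a particular class of costs.

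In this work we classify all finite libraries of local terms, on finitely many levels, that can express arbitrary one-variable costs. Among them, submodularity is the only structure that allows any method to beat uniform convergence in the worst case. For rational-valued libraries, the same line is known to separate polynomial-time from NP-hard minimization [11], [12]. Our lower bounds are unconditional and apply to rules with unlimited computation. On the submodular side, we show that one random price makes SAA optimal, and that even plain SAA can be much better than uniform convergence predicts.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Let $F$ be a random cost, $J=\mathbb EF$, and let $x^\star$ be a minimizer of $J$, with value $J^\star$. A *rule* is a possibly randomized map from independent scenarios $F_1,\dots,F_N$ to a decision $\hat x$. Plain SAA minimizes $\hat J=\frac1N\sum_jF_j$. For any other random function $\Phi$, we write $\bar\Phi$ for its mean and $\hat\Phi$ for its empirical mean.

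Let $D$ be a finite set of at least two levels. A *library* $\Gamma$ is a finite set of real functions, each of at most $k$ arguments in $D$. We always assume that it contains the *tariffs* $\pm\mathbf 1\{\cdot=a\}$, $a\in D$. A *term* $g_\alpha$ is a member of $\Gamma$ applied to distinct coordinates of $x\in D^d$. The *load* of

$$F(x)=\sum_\alpha w_\alpha g_\alpha(x),\qquad w_\alpha\ge0,\tag{1}$$

is the largest total weight of the terms containing any one variable. The cost is *admissible* if its load is at most 1. A scenario is a random admissible weight vector, fully observed, with arbitrary unknown law $\mathbb P$.

We compare three errors per variable:

$$\varepsilon_{\rm opt}=\inf_{\rm rules}\sup_{\mathbb P}\frac{\mathbb EJ(\hat x)-J^\star}{d},\qquad
\varepsilon_{\rm saa}=\sup_{\mathbb P}\frac{\mathbb E\max_{x\in\arg\min\hat J}J(x)-J^\star}{d},$$

$$\varepsilon_{\rm uc}=\sup_{\mathbb P}\frac{\mathbb E\max_x|\hat J(x)-J(x)|}{d}.$$

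The usual argument, as in [1], gives $\varepsilon_{\rm opt}\le\varepsilon_{\rm saa}\le2\varepsilon_{\rm uc}$.

The *order* $r$ of $\Gamma$ is the least integer such that every $g\in\Gamma$ is a sum of functions of at most $r$ arguments. We call $\Gamma$ *submodular* if there is a total ordering of $D$ under which every $g\in\Gamma$ satisfies

$$g(x\wedge y)+g(x\vee y)\le g(x)+g(y),$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Let $\mathcal H_r(n)$ be the set of polynomials $H(s)=\sum_{1\le|S|\le r}h_S\prod_{i\in S}s_i$ on $\{\pm1\}^n$ with $\sum_{S\ni i}|h_S|\le1$ for all $i$. With independent uniform signs $\sigma_j$, define

$$W_r(n,N)=\max_{H_1,\dots,H_N\in\mathcal H_r(n)}\mathbb E\max_s\sum_{j=1}^N\sigma_jH_j(s),\qquad \rho_r(n,N)=\frac{W_r(n,N)}{nN}.$$

Unless stated otherwise, $c>0$, $d_0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Gamma$.

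**Theorem 1:** Let $\Gamma$ be a library of order $r$. For all $d\ge d_0$ and $N\ge1$:

1. $\varepsilon_{\rm uc}\asymp\rho_r(d,N)$.
2. If $\Gamma$ is not submodular, then $\varepsilon_{\rm opt}\asymp\varepsilon_{\rm saa}\asymp\varepsilon_{\rm uc}$.
3. If $\Gamma$ is submodular, then $\varepsilon_{\rm opt}\asymp N^{-1/2}$.

Moreover, with $K(d)=\exp\big(c(\log\log d)^2/\log\log\log d\big)$,

$$\rho_1\asymp\frac1{\sqrt N},\qquad
\rho_2\asymp\min\Big\{1,\sqrt{\tfrac{\log d}N}\Big\},\qquad
\rho_r\gtrsim\min\Big\{1,\sqrt{\tfrac{K(d)}N}\Big\}\ \ (r\ge3).\tag{2}$$

Thus uniform convergence loses an unbounded factor exactly when $\Gamma$ is submodular and $r\ge2$. For $r\ge3$, the growth of $\rho_r$ is tied to the unknown optimal length of locally decodable codes [10]. The three assertions hold whatever that growth is.

The optimal method in the submodular case needs neither local terms, nor finitely many levels, nor convexity.

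**Theorem 2:** Let $X\subset\mathbb R^d$ be nonempty, compact and closed under $\wedge$ and $\vee$. Let $F$ be an integrable random submodular function on $X$ with

$$|F(x)-F(y)|\le\sum_iL_i|x_i-y_i|,$$

where the $L_i>0$ are fixed. Set $\pi(x)=\sum_iL_ix_i$ and $R=\max_X\pi-\min_X\pi$. Draw one price $\theta$ uniformly from $[-2/\sqrt N,2/\sqrt N]$, independently of the data. Then every measurable choice of

$$\hat x\in\arg\min_{x\in X}\ \hat J(x)+\theta\pi(x)\tag{3}$$

satisfies $\mathbb EJ(\hat x)\le J^\star+R/\sqrt N$.

Our last result describes what happens when the price is omitted.

**Theorem 3:**

(a) If $\Gamma$ is a submodular library and $d\ge d_0$, then $\varepsilon_{\rm saa}\lesssim\sqrt{(\log d)/N}$, whatever the order $r$. If $r\ge2$ and $N\le c\log d$, then $\varepsilon_{\rm saa}\ge c$, and no way of breaking ties avoids this.

(b) Let $D$ be finite and ordered. Let $F$ be any integrable random submodular function on $D^d$ that changes by at most 1 when one variable changes. For $N\le d^2$, every SAA solution satisfies

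$$\frac{\mathbb EJ(\hat x)-J^\star}{d}\lesssim\Big(\frac{d^{4/5}}N\Big)^{5/6},$$

with a constant depending only on $|D|$. In contrast, for $|D|=2$ and large $d$, this class contains a law with $\mathbb E\max|\hat J-J|\ge cd$ for all $N\le cd$, where $c$ is absolute.

For a fixed, sufficiently small error, the required numbers of scenarios have the following orders.

| Library | Best rule | Plain SAA | Uniform convergence |
|---|---|---|---|
| $r=1$ | $1$ | $1$ | $1$ |
| $r=2$, submodular | $1$ | $\log d$ | $\log d$ |
| $r\ge3$, submodular | $1$ | $\log d$ | at least $K(d)$ |
| $r=2$, not submodular | $\log d$ | $\log d$ | $\log d$ |
| $r\ge3$, not submodular | at least $K(d)$ | at least $K(d)$ | at least $K(d)$ |

## III. PROOF OF THEOREM 1

The first three lemmas use standard Rademacher arguments. The main step comes after them: a library that is not submodular can simulate the optimization of every polynomial of degree $r$, with only a constant loss in size and load.

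**Lemma 1:** $W_r(n,N)$ is nondecreasing in $r$, $n$ and $N$. For positive integers $m,L$ and $n\ge r$,

$$W_r(n,mN)\ge\sqrt{m/2}\;W_r(n,N),\qquad W_r(Ln,N)\le(2Lr)^rW_r(n,N).\tag{4}$$

Furthermore, (2) holds.

*Proof:* Monotonicity follows by padding. For the first inequality, repeat each $H_j$ $m$ times. Its coefficient is then a uniform sign times an independent magnitude, whose mean is at least $\sqrt{m/2}$ by Khintchine's inequality. Apply Jensen's inequality to the magnitudes.

For the second, split the variables into $2Lr$ blocks of size at most $\lfloor n/r\rfloor$. Assign each monomial to one $r$-tuple of blocks covering it, and maximize separately for each tuple.

We turn to (2). Clearly $W_1(n,N)\asymp n\sqrt N$ and $\rho_r\le1$. The quadratic part of $H_j\in\mathcal H_2(n)$ is $s^\top A_js$, with $A_j$ symmetric and $\|A_j\|\le1$. The matrix Khintchine bound $\mathbb E\|\sum_j\sigma_jA_j\|\le\sqrt{2N\ln(2n)}$ [13] gives the upper estimate for $\rho_2$.

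For the lower estimates, suppose that $H_1,\dots,H_K\in\mathcal H_r(n)$ and a map $\sigma\mapsto s(\sigma)$ satisfy

$$\mathbb E\,\sigma_jH_j(s(\sigma))\gtrsim n,\qquad j=1,\dots,K.\tag{5}$$

Then $\rho_r(n,N)\gtrsim1$ for $N\le K$, and (4) gives $\rho_r(n,N)\gtrsim\sqrt{K/N}$ for $N>K$.

For $r=2$, take $K=\lfloor\log_2n\rfloor$ and index $2^K$ variables by $a\in\mathbb F_2^K$. Then (5) holds with $H_j=\sum_{a:a_j=0}s_as_{a+e_j}$ and $s_a=\prod_j\sigma_j^{a_j}$.

For $r=3$, Efremenko [14] constructs binary three-query locally decodable codes with $K$ message bits and length $n'\le\exp\exp O(\sqrt{\log K\log\log K})$. Their error tolerance and decoding advantage are absolute constants. By [10, proof of Theorem 1.5], such a code $s(\cdot)$ yields multilinear polynomials $f_j$ of degree at most three with $\sigma_jf_j(s(\sigma))\gtrsim1$. In each $f_j$, the absolute coefficients of the monomials containing any one variable sum to $O(1/n')$. Delete the constant terms, which does not affect the expectation in (5). Rescale, and add $\lfloor n/n'\rfloor$ disjoint copies. This gives (5) with $K=\lfloor K(n)\rfloor$. ∎

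**Lemma 2:** For each term $\alpha$, fix a function $\phi_\alpha$ of its variables that has order at most $t$ and is bounded by $O(1)$. If $w$ is a random admissible weight vector and $\Phi=\sum_\alpha w_\alpha\phi_\alpha$, then $\mathbb E\max|\hat\Phi-\bar\Phi|\lesssim d\rho_t(d,N)$.

*Proof:* By symmetrization, the left side is at most $\frac2N\mathbb E\max_x|\sum_j\sigma_j\Phi_j(x)|$. Encode $x$ by the signs $s_{i,a}=2\cdot\mathbf 1\{x_i=a\}-1$. Each $\phi_\alpha$ is a polynomial of degree at most $t$ in the signs of its own variables. Its coefficients can be taken $O(1)$, since the relevant function space has bounded dimension.

Hence $\Phi_j$ is a constant of size $O(d)$ plus a fixed multiple of a member of $\mathcal H_t(|D|d)$. A polynomial $H$ without constant term has mean zero on the cube, so $\max|H|\le\max H+\max(-H)$. The resulting bound is $O(d/\sqrt N+W_t(|D|d,N)/N)$, and Lemma 1 applies. ∎

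**Lemma 3:** Let $H_1,\dots,H_{8N}$ attain $W_r(n,8N)$, and put $H_\sigma=\frac1{8N}\sum_j\sigma_jH_j$ for uniform signs $\sigma$. Suppose a rule sees $(j,\sigma_j)$ for $N$ independent uniform indices $j$ and outputs $\hat s$. Then

$$\mathbb E\big[H_\sigma(\hat s)-\min H_\sigma\big]\ge\frac{W_r(n,N)}{8N}.$$

*Proof:* By symmetry and (4), $8N\,\mathbb E\min H_\sigma\le-2W_r(n,N)$. Now condition on the observed indices. The unobserved signs contribute zero to $8N\,\mathbb EH_\sigma(\hat s)$. The at most $N$ observed signs contribute at least $-W_r(n,N)$. ∎

We next examine the library. A *switch* is an ordered pair $p=(p^-,p^+)$ of distinct levels, and $-p$ denotes its reverse. Take $g\in\Gamma$, set $t$ of its arguments to $p_1^{s_1},\dots,p_t^{s_t}$, and fix the others at any levels. The coefficient of $s_1\cdots s_t$ in the resulting multilinear function is called an *interaction* of $p_1,\dots,p_t$.

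An interaction changes sign when one switch is reversed. It is also additive in each switch: with everything else fixed, its values for $(a,a')$ and $(a',a'')$ sum to its value for $(a,a'')$.

The order $r$ is the largest number of switches having a nonzero interaction. Indeed, interactions of more than $r$ switches vanish. Conversely, let $E_i$ fix argument $i$ at a reference level. Expanding $g=\prod_i(E_i+(I-E_i))g$ writes $g$ as a sum, over sets $S$, of functions of the arguments in $S$ whose values are multiples of interactions of $|S|$ switches.

Join two switches by an edge if they have a negative interaction. This is a variant of the graph on pairs of levels in [11]. Reversal is an automorphism of the graph, and a positive interaction of $p,q$ joins $p$ to $-q$.

**Lemma 4:** If $\Gamma$ is not submodular, then some connected component $\Pi$ is closed under reversal and contains switches $p_1,\dots,p_r$, not necessarily distinct, with a nonzero interaction.

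*Proof:* The first step is in the spirit of [11], [12]. Suppose that reversal fixes no component. Choose one component from each pair that it exchanges. The chosen switches form a tournament on $D$, and no two of them, equal or not, have a positive interaction. Order $D$ along a Hamiltonian path of this tournament. All mixed second differences between consecutive levels are then nonpositive. So $\Gamma$ is submodular, a contradiction.

Hence some component $\Pi$ is closed under reversal. It has at least two vertices. Therefore a switch lies in $\Pi$ if and only if it has a nonzero interaction with a member of $\Pi$. By additivity, the relation "$a=a'$ or $(a,a')\notin\Pi$" is an equivalence relation on $D$. It has at least two classes, because $\Pi$ is nonempty.

If a switch $(a,a'')$ is outside $\Pi$, choose $a'$ in another class. Then both $(a,a')$ and $(a',a'')$ are in $\Pi$. Starting from any nonzero interaction of $r$ switches, additivity now lets us replace its switches, one at a time, by members of $\Pi$ while keeping it nonzero. ∎

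Given a nonempty set $\Pi$ of switches, we encode a sign by a *bundle* of $b=|\Pi|+k|D|$ variables. A bundle has one variable $y_p$ for each $p\in\Pi$, and $k$ auxiliary variables designated for each level. It is *valid with sign $s$* if $y_p=p^s$ for all $p$ and every auxiliary variable has its designated level. Form $n\le d/b$ bundles and leave the other variables unused. Let $x(s)$ be a decision whose bundles are valid with signs $s\in\{\pm1\}^n$.

**Lemma 5:**

(a) Suppose that $\Pi$ is closed under reversal and contains $r$ switches with a nonzero interaction. Then for every $H\in\mathcal H_r(n)$ there is a cost $G_H$ of the form (1), with load $O(1)$, such that $G_H(x(s))=H(s)$.

(b) Suppose that $\Pi$ is connected and that such costs $G_H$ are given for some family of polynomials. Then there are admissible costs $F_H$, and a map $x\mapsto s(x)$ independent of $H$, such that

$$F_H(x)\ge cH(s(x)).\tag{6}$$

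Equality holds exactly when all bundles are valid, and then $s(x)$ lists their signs.

*Proof:* (a) We represent each monomial of degree $t\le r$, with either sign, by a fixed nonnegative combination of terms on its own bundles. Tariffs handle linear functions and additive constants.

Let $t\ge2$. Fixing suitable signs in the given interaction yields a nonzero interaction of $t$ switches of $\Pi$. Reversing one switch gives it the desired sign. Apply the corresponding $g$ to the variables $y_p$ of the $t$ bundles, with auxiliary variables supplying its fixed arguments. Rescale, and cancel the lower-degree terms by induction. Summing over monomials with weights $|h_S|$ gives load $O(1)$.

(b) Consider one bundle. Call a state *allowed* if its auxiliary variables are correct and each $y_p$ equals $p^{s_p}$ for some sign $s_p$. For an edge $pq$ of $\Pi$ with $p\neq q$, the negative interaction and tariffs give a cost equal to $1-s_ps_q$ on allowed states. Sum these costs over the edges, and add large tariffs on all levels that are not allowed. Since $\Pi$ is connected, the resulting cost $\Psi$ vanishes on the two valid states and is at least 1 elsewhere.

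Choose $\Lambda=O(1)$ larger than any change in any $G_H$ caused by altering one bundle. Put

$$F_H=c\Big(G_H+\Lambda\sum_{i=1}^n\Psi_i\Big),$$

where $\Psi_i$ acts on bundle $i$ and $c$ makes the load at most 1. Replacing an invalid bundle by the valid bundle of sign $+1$ strictly decreases every $F_H$. Let $s(x)$ be the signs obtained after all such replacements. ∎

We can now prove the three assertions. Take $n=\lfloor d/b\rfloor$, so that $W_r(n,N)\gtrsim W_r(d,N)$ by (4). Take $H_1,\dots,H_{8N}$ as in Lemma 3.

For assertion 1, the upper bound is Lemma 2. For the lower bound, let $\Pi$ contain all switches, and let the scenario be $cG_{\sigma_jH_j}$ with $j$ uniform. Then $J(x(s))=cH_\sigma(s)$. A minimizer $\hat s$ of $\hat J(x(s))$ satisfies

$$c\big(H_\sigma(\hat s)-\min H_\sigma\big)\le2\max|\hat J-J|.$$

Lemma 3 gives the required bound on average over $\sigma$, hence for some $\sigma$.

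For assertion 2, take $\Pi$ from Lemma 4, and let the scenario be $F_{\sigma_jH_j}$ with $j$ uniform. By (6),

$$J(x)-J^\star\ge c\big(H_\sigma(s(x))-\min H_\sigma\big)\qquad\text{for every }x.$$

Apply Lemma 3 to $\hat s=s(\hat x)$, where $\hat x$ is the output of an arbitrary rule. This gives $\varepsilon_{\rm opt}\gtrsim\rho_r(d,N)\asymp\varepsilon_{\rm uc}$.

For assertion 3, the upper bound follows from Theorem 2, with the levels numbered in a submodular order and $R=O(d)$. For the lower bound, fix a level $a$. Tariffs express both signs of $s_i(x)=2\cdot\mathbf 1\{x_i=a\}-1$ on all of $D$. Lemma 3 with $r=1$ therefore gives $\varepsilon_{\rm opt}\gtrsim N^{-1/2}$. ∎

## IV. PROOF OF THEOREM 2

The argument combines Topkis's monotonicity of minimizers [15] with the perturbed-leader idea of Kalai and Vempala [16]. Monotonicity is what allows a single scalar to stabilize all coordinates.

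Let $f$ be submodular and $h$ strictly increasing on $X$. If $u$ minimizes $f+h$ and $v$ minimizes $f$, then $u\le v$. Indeed,

$$f(u\wedge v)\le f(u)+f(v)-f(u\vee v)\le f(u),$$

so $u\wedge v\ne u$ would contradict the optimality of $u$.

Draw an additional scenario $F_0$ and put $G=\hat J+F_0/N$. The minimizers of $G+\theta\pi$ form a compact lattice. Let $y(\theta)$ be the least one. It depends symmetrically on $F_0,\dots,F_N$ and is nonincreasing in $\theta$.

For $\eta>1/N$, both functions $\eta\pi\pm F_0/N$ are strictly increasing. The comparison above gives

$$y(\theta+\eta)\le\hat x\le y(\theta-\eta).$$

The point $y(\theta)$ lies in the same interval. With $P(\theta)=\pi(y(\theta))$, it follows that

$$|F_0(\hat x)-F_0(y(\theta))|\le P(\theta-\eta)-P(\theta+\eta).$$

The function $P$ is monotone, with total variation at most $R$. So the integral of the right side over $\mathbb R$ is at most $2\eta R$. The density of $\theta$ is $\sqrt N/4$. Letting $\eta\downarrow1/N$, we obtain

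$$\mathbb EJ(\hat x)=\mathbb EF_0(\hat x)\le\mathbb EF_0(y(\theta))+\frac R{2\sqrt N}.$$

By symmetry and the optimality of $y(\theta)$,

$$\mathbb EF_0(y(\theta))-J^\star=\frac N{N+1}\mathbb E\big[G(y(\theta))-G(x^\star)\big]\le\mathbb E\big[\theta(\pi(x^\star)-P(\theta))\big]_+.$$

The last expression is at most

$$\mathbb E[\theta]_+\big(\pi(x^\star)-\min\pi\big)+\mathbb E[-\theta]_+\big(\max\pi-\pi(x^\star)\big)=\frac R{2\sqrt N}.$$

Adding the two bounds concludes the proof. ∎

## V. PROOF OF THEOREM 3

We split the cost into a separable part and a nonnegative remainder, as is done for convex costs in [6]. A function is *separable* if it is a sum of one-variable functions. The next lemma is a form of the classical duality for submodular minimization [9].

**Lemma 6:** Let $J$ be submodular on $D^d$. There is a linear map $f\mapsto f^\flat$ into separable functions such that:

- each one-level increment of $f^\flat$ is an average of one-level increments of $f$ in the same variable;
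- $f^\flat=f$ at the least point of $D^d$, and $f^\flat\le f$ whenever $f$ is submodular;
- $J^\flat\ge J^\star$ everywhere.

*Proof:* For a maximal chain $\mathcal C=(z_0<z_1<\cdots)$, let $f^{\mathcal C}$ be the separable function that agrees with $f$ along the chain. If $f$ is submodular and $x\wedge z_t\ne x\wedge z_{t-1}$, then

$$f(x\wedge z_t)-f(x\wedge z_{t-1})\ge f(z_t)-f(z_{t-1}).$$

Summing over these $t$ gives $f(x)\ge f^{\mathcal C}(x)$.

For any law $\nu$ on $D^d$, the quantile coupling $\nu'$ of its marginals is supported on some maximal chain $\mathcal C$. Hence $\mathbb E_\nu J^{\mathcal C}=\mathbb E_{\nu'}J\ge J^\star$. By the minimax theorem, some mixture of the $J^{\mathcal C}$ is at least $J^\star$ everywhere. Define $f^\flat$ by this mixture. ∎

Put $B=F-F^\flat$. This is a nonnegative submodular function. Since $J^\star\le J^\flat(x^\star)\le J(x^\star)$, we have $B(x^\star)=0$ almost surely.

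Subtracting a constant from each scenario changes neither $B$ nor any excess cost, so assume that $F$ vanishes at the least point. Then $\Delta=\max|\hat J^\flat-J^\flat|$ is at most the sum of the errors in $O(d)$ empirical means of bounded increments. Thus $\mathbb E\Delta\lesssim d/\sqrt N$.

For an SAA solution, $\hat J(\hat x)\le\hat J(x^\star)$ gives $\hat B(\hat x)+J^\flat(\hat x)-J^\star\le2\Delta$. Both $\hat B(\hat x)$ and $J^\flat(\hat x)-J^\star$ are nonnegative. Consequently,

$$\hat B(\hat x)\le2\Delta,\qquad J(\hat x)-J^\star\le2\Delta+\bar B(\hat x).\tag{7}$$

For a set $T$ of variables, define

$$B_T(x)=\min\{B(y):y_i=x_i\text{ for }i\in T\}\le B(x).$$

The following is a quantitative form of the fact that sublattices are determined by their two-coordinate projections [17].

**Lemma 7:** If $B\ge0$ is submodular and $T_1,\dots,T_m$ cover its variables, then $B\le\sum_{i,l=1}^mB_{T_i\cup T_l}$.

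*Proof:* Let $y^{il}$ attain $B_{T_i\cup T_l}(x)$. The point $\bigwedge_ly^{il}$ is at most $x$ and agrees with $x$ on $T_i$. Hence $x=\bigvee_i\bigwedge_ly^{il}$. A nonnegative submodular function is subadditive under both operations. ∎

*Upper bound in (a).* By linearity, $B=\sum_\alpha w_\alpha B^\alpha$ with $B^\alpha=g_\alpha-g_\alpha^\flat$. Each $B^\alpha$ is bounded and depends only on the at most $k$ variables of its term. Set

$$\Phi=\sum_\alpha w_\alpha\sum_{i,l}B^\alpha_{\{i,l\}},$$

where $i,l$ range over those variables. Lemma 7 gives $B\le\Phi\le k^2B$, so

$$\bar B(\hat x)\le k^2\hat B(\hat x)+\max|\hat\Phi-\bar\Phi|.$$

The summands of $\Phi$ have order at most two. Lemma 2, (2) and (7) give the claim.

*Lower bound in (a).* Since $r\ge2$, some switches $p,q$, possibly equal, have a negative interaction. Take $\Pi=\{p,q\}$. The construction in Lemma 5(a) then represents every $H\in\mathcal H_2(n)$ whose quadratic coefficients are nonpositive, and Lemma 5(b) applies.

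Let $n=2^m$ be the largest power of two not exceeding $d/b$, and index the bundles by $\mathbb F_2^m$. Use the scenario $F_H$ with

$$H(s)=-\frac12\sum_{\{a,a+v\}}s_as_{a+v}+\frac12\sum_a\zeta_as_a.$$

Here $v$ is a uniform nonzero vector, and the $\zeta_a$ are independent and uniform on $[-1,1]$.

Every SAA solution has valid bundles, and its sign vector $\hat s$ is almost surely unique. The sample program separates over the cosets of $V=\operatorname{span}(v_1,\dots,v_N)$. Negating all sampled $\zeta_a$ on one coset negates $\hat s$ on that coset alone. Therefore $\mathbb E[\hat s_a\hat s_{a'}\mid v_1,\dots,v_N]=0$ when $a$ and $a'$ lie in different cosets.

If $N<m$, a fresh $v$ lies outside $V$ with probability at least $1/2$. Constant signs are optimal for the true problem, so the expected excess cost is at least $cn/8$.

*Upper bound in (b).* Put $A=|D|$. Changing one variable changes $B$ by at most $A$, so $0\le B\le Ad$. Fix an integer $m\ge2$. Let $T$ contain each variable independently with probability $2/m$, independently of the data.

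Fix a scenario and a point $x$, and write $Z=B_T(x)$ and $Z_i=B_{T\setminus\{i\}}(x)$. Apply Lemma 7 to a uniformly random assignment of the variables to $m$ blocks. Since $B_T$ is nondecreasing in $T$, this gives $\mathbb E_TZ\ge B(x)/m^2$.

We have $0\le Z-Z_i\le A$, and we claim that

$$\sum_{i\in T}(Z-Z_i)\le2Z.\tag{8}$$

Let $y^i$ attain $Z_i$, and list as $i_1,i_2,\dots$ the indices $i\in T$ with $y^i_i<x_i$. Start from a point $u_0$ attaining $Z$, and put $u_t=u_{t-1}\wedge y^{i_t}$. The point $u_{t-1}\vee y^{i_t}$ agrees with $x$ on $T$. By submodularity,

$$B(u_t)\le B(u_{t-1})-(Z-Z_{i_t}).$$

Since $B\ge0$, these indices contribute at most $Z$ to (8). The indices with $y^i_i>x_i$ are treated in the same way, using joins. The remaining indices contribute zero. This proves (8).

The Efron–Stein inequality now gives

$$\operatorname{Var}_TZ\le\mathbb E_T\sum_i(Z-Z_i)^2\le2A\,\mathbb E_TZ.$$

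If $\mathbb E_TZ\ge8A$, it follows that $\mathbb E_T\min\{Z/\mathbb E_TZ,1\}\ge1/2$. Set $\tau=Ad/m^2$ and $Y_T=\min\{B_T,\tau\}$. Both $\tau$ and $\mathbb E_TZ$ are at least $B(x)/m^2$. Hence, whether or not $\mathbb E_TZ\ge8A$,

$$B(x)\le8Am^2+2m^2\,\mathbb E_TY_T(x).\tag{9}$$

For fixed $T$, there are at most $|D|^{|T|}$ distinct random variables $Y_T(x)$, all with values in $[0,\tau]$. The inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives

$$\mathbb E\exp\Big(\frac N{2\tau}\big(\bar Y_T(x)-2\hat Y_T(x)\big)\Big)\le1.$$

Thus $\mathbb E\max_x(\bar Y_T-2\hat Y_T)\le2\tau|T|\ln|D|/N$. Average (9) over a fresh scenario at $x=\hat x$, and use $\hat Y_T\le\hat B$ and (7). We obtain

$$\frac{\mathbb EJ(\hat x)-J^\star}d\lesssim\frac{m^2}d+\frac{m^2}{\sqrt N}+\frac d{mN}.$$

For $N\le d^2$, the choice $m=1+\lceil(d/\sqrt N)^{1/3}\rceil$ gives the claim.

*Failure of uniform convergence in (b).* We adapt the packing construction of [5]. By random choice, there is a set $U\subset\{\pm1\}^d$ of size $2^{\Omega(d)}$ whose pairwise Hamming distances are at least $3d/8$. With independent uniform signs $\zeta_u$, define

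$$F(x)=\frac1{6d}\Big(-\Big(\sum_ix_i\Big)^2+\sum_{u\in U}\zeta_u\big[\langle u,x\rangle-3d/4\big]_+^2\Big).$$

The summands indexed by $u$ have supports at distance at least $d/8$ from one another. For large $d$, any mixed second difference therefore involves at most one of them. Inside the parentheses, that summand contributes at most $8$, and the first term contributes $-8$. So $F$ is submodular. Changing one variable changes $F$ by at most $5/6$.

If $N\le\log_2|U|$, then with probability at least $1-1/e$ some $u$ has $\zeta_u=1$ in every sampled scenario. At that point, $\hat J(u)-J(u)=d/96$. ∎

## VI. APPLICATION TO CAPACITY RESERVATION

In the model of [1], let $x_y$ be the yearly capacity and $z_m$ the total capacity in month $m$. The monthly peaks $Q_m$ are bounded by $\mathcal Q$. The feasible set $0\le x_y\le z_m\le\mathcal Q$ is a lattice, and the cost is

$$F=\sum_{m=1}^{12}\big((c_y-c_m)x_y+c_mz_m+\gamma[Q_m-z_m]_+\big).$$

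The prices in [1] satisfy $\gamma=4c_y\ge2c_m$ and $c_m>c_y$. Theorem 2 then applies with $R=12(\gamma-c_y)\mathcal Q=9\gamma\mathcal Q$. Their tolerance $0.2\gamma\mathcal Q$ is met in expectation with $N=2025$. Their own guarantee holds with confidence $0.999$, so the two are not identical. Since this cost is separable, the gain here concerns constants.

The dichotomy appears when $d$ sites reserve integer capacities in a fixed range $\{0,\dots,M\}$ and are penalized in groups $S$ that vary between scenarios. Assume bounded integer demands and bounded load.

If a group pays for its worst shortfall, $\max_{i\in S}[Q_i-x_i]_+$, then the library is submodular. With groups of three, uniform convergence needs more scenarios than any power of $\log d$ in the worst case. Plain SAA needs order $\log d$, and program (3) needs a number independent of $d$.

If a group pays for its pooled shortfall, $[Q-\sum_{i\in S}x_i]_+$, then the switch $(0,1)$ has a positive interaction with itself. No ordering makes this library submodular. In the worst case, every rule needs order $\log d$ scenarios for pools of two, and more than any power of $\log d$ for pools of three.

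## VII. CONCLUSIONS

For finite libraries of local costs with tariffs, uniform convergence gives the minimax rate unless the library is submodular. When it is submodular, SAA with one random price attains the optimal, dimension-free rate.

Two questions remain open here. One is the exact rate for libraries without tariffs. The other is the sample size of plain SAA for arbitrary submodular costs with bounded differences, which our results place between order $\log d$ and order $d^{4/5}$.
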